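\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{asu}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\PX}{\mathbb P_X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Df}{\Delta_{\mathrm{flat}}}
\newcommand{\Ds}{\Delta_{\mathrm{steep}}}

\title{The Price of an Unknown Support in Nonparametric Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that may request a label at any point seems to have little use for unlabeled data. We show that, under the usual smoothness, margin and strong density conditions, its advantage over passive learning depends on what it knows about the support of the marginal.
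\begin{itemize}
\item We determine, up to constants, the minimax excess risk for $n$ label requests and $m$ unlabeled points. For $m=0$, in the main range of parameters, it is the \textit{passive} rate. If the density is also bounded above, the learner gains a power of $\log n$, whose exact exponent depends on the ratio of the two density bounds.
\item We give a matching procedure, which uses \textit{labels} to certify that parts of the space carry no mass. A variant attains all the polynomial exponents without knowing any parameter.
\end{itemize}
\end{abstract}

\section{Introduction}

Consider classification on $[0,1]^d$ with an $\alpha$-H\"older regression function $\eta$, margin exponent $\beta$, and a marginal $\PX$ that is nearly uniform on its support. For $\alpha\le1$ and $\alpha\beta<d$, the excess risk attainable from $n$ labels is $n^{-\alpha(1+\beta)/(2\alpha+d)}$ in passive learning \citep{AT07}. In active learning it is $n^{-\alpha(1+\beta)/(2\alpha+d-\alpha\beta)}$, up to logarithms \citep{Min12,LCK17}. The usual explanation is that the margin condition makes the region where $\eta\approx1/2$ small, so that labels can be concentrated there.

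However, the margin condition makes this region small in \textit{mass}, while the cost of exploring it is governed by its \textit{volume}. The two are comparable only on the support. \citet{Min12} takes $\PX$ as known, on the grounds that unlabeled data is unlimited. At the other extreme, the learner of \citet{LCK17} may query any point of $\mathbb R^d$ and never sees $\PX$, although their strong density condition allows the support to have holes. This suggests a question which, to our knowledge, has not been asked: \textit{how many unlabeled points does a learner need when it can already query anywhere?}

\medskip\noindent
{\bf Statistical results.} We give the learner $m\ge0$ unlabeled points. We assume that each dyadic cell of positive mass has average density in $[c_1,c_2]$. The case $c_2=\infty$ is the condition of \citet{LCK17}, and $c_2<\infty$ is that of \citet{Min12}. Let $\alpha\le1$, $\alpha\beta<d$, $c_2\ge2^dc_1$ and $\bar m=m+2$. We prove that the minimax excess risk is, up to constants,
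\[
\Big(n\,\bar m^{\alpha\beta/d}\Big(1+\frac{\log n}{\log\bar m}\Big)^{\kappa}\Big)^{-\frac{\alpha(1+\beta)}{2\alpha+d}}\ \vee\ n^{-\frac{\alpha(1+\beta)}{2\alpha+d-\alpha\beta}},
\qquad \kappa=\frac{\log\frac1{1-c_1/c_2}}{\log\frac d{\alpha\beta}} .
\]
\begin{itemize}
\item For $m=0$ and $c_2=\infty$ this is exactly the passive rate. In particular, the strong density guarantee of \citet{LCK17} needs a proviso, such as a full or a known support (Remark~\ref{rem:source}).
\item For $m=0$ and $c_2<\infty$, $n$ label requests are worth $n(\log n)^\kappa$ passive examples. The constants of the density assumption thus enter the rate itself.
\item The known active rate is attained if and only if $m\gtrsim n^{d/(2\alpha+d-\alpha\beta)}$. Hence $m=n$ suffices exactly when $\beta\le2$.
\item For $c_2=\infty$ we also obtain the rate for $\alpha>1$, where a second term appears. At $m=0$ its exponent jumps across the line $\alpha\beta=d$. On that line the exponent depends on the constant of the margin condition.
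\end{itemize}

\noindent
{\bf Algorithmic results.} Our procedure refines a dyadic partition. At coarse scales it drops the cells that hold no unlabeled point. At finer scales it drops a cell when $\eta$ is so close to $1/2$, on so much of the cell, that positive mass there would violate the margin condition. This second rule removes a fixed fraction of the remaining volume about $\log\log n$ times, which produces $\kappa$. An aggregation of majority votes avoids the logarithmic losses that would otherwise hide this gain.

\medskip\noindent
{\bf Paper outline.} Section~\ref{sec:related} reviews related work and Section~\ref{sec:prel} fixes the setting. The main results are in Section~\ref{sec:main}. They rest on a subroutine described in Section~\ref{sec:sub}. All proofs are in Appendix~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}

{\bf Nonparametric settings.} \citet{CN08} obtained minimax active rates for smooth decision boundaries. For smooth regression functions, \citet{Min12} proved the lower-bound $n^{-\alpha(1+\beta)/(2\alpha+d-\alpha\beta)}$, and nearly matched it for $\alpha\le1$ under an extra assumption. \citet{LCK17} removed that assumption, gave an upper-bound with $d-\beta$ in place of $d-\alpha\beta$ for $\alpha>1$, and showed it to be tight at $\beta=1$. Each of these lower-bounds uses one fixed marginal, so none of them measures the cost of not knowing it.

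The closest negative result is due to \citet{KYZ22}. They show that active learning has no advantage under strong density if the margin condition is weakened to allow $\PX(\eta=1/2)>0$. Their marginal is fixed, and the informative cells are hidden among ties inside the support. We keep the original margin condition, and our obstruction disappears once the support is known.

\medskip\noindent
{\bf Unlabeled data.} In pool-based learning, unlabeled points are needed as candidates for queries. Their number enters the bounds of \citet{Das05}, and \citet{HY15} raise the question of how many suffice for VC classes. For halfspaces, \citet{DKM24} and \citet{Sha26} compare pools with membership queries. \citet{WD26} remark that some access to an arbitrary marginal is necessary even with membership queries. In semi-supervised learning, \citet{SNZ08} quantify the help of $m$ unlabeled points through the resolution $m^{-1/d}$ at which they reveal the support. The same scale appears below. None of these works gives a joint rate in $(n,m)$ under smoothness and margin conditions with unrestricted queries.

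\medskip\noindent
{\bf Techniques.} We borrow from \citet{LCK17} the dyadic refinement, the notion of a correct subroutine, and the rule that a label is never overwritten. Fitting a polynomial at every level of a bisection is used by \citet{BCG21} for level sets. Lemma~\ref{lem:thin} is a covering version of the principle that a function close to a polynomial has a small zero set \citep{Yom84}. Our lower-bounds add a random marginal to Assouad's method \citep{Tsy09}, in the form used for adaptive sensing by \citet{ACD13}.

\section{Preliminaries}\label{sec:prel}

\subsection{The learning protocol}

A problem is a pair $(\eta,\PX)$, where $\eta:\mathbb R^d\to[0,1]$ and $\PX$ is a probability measure on $[0,1]^d$. Write $g=\eta-1/2$ and $f^*=\one\{g\ge0\}$. A classifier $f$ has excess risk
\[
\mathcal E(f)=\int_{\{f\neq f^*\}}2|g|\,d\PX .
\]
The learner first receives a sample $U$ of $m$ independent points from $\PX$. It then makes at most $n$ sequential requests, at points $x\in\mathbb R^d$ of its choice. Each request returns an independent Bernoulli$(\eta(x))$ label, whether or not $x$ is in the support. The learner may randomize, and it outputs a classifier $\hat f$. For $m=0$ this is the protocol of \citet{LCK17}.

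\subsection{Assumptions and Definitions}

Let $G_l$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-l}$, called \textit{cells of level} $l$. Cells are half-open, except on the upper faces of $[0,1]^d$. The \textit{corner child} of a cell $C$ is the child containing its lower corner $z_C$. A cell is \textit{occupied} if it has positive mass. We write $|A|$ for volume and $\#A$ for cardinality.

Fix $\alpha,\beta,c_3>0$, $\lambda\ge1$ and $0<c_1<1<c_2\le\infty$, and let $k=\lceil\alpha\rceil-1$.

\begin{asu}[Strong density]\label{asuD}
Every occupied cell $C$ satisfies $c_1|C|\le\PX(C)\le c_2|C|$.
\end{asu}
\begin{asu}[Smoothness]\label{asuH}
$\eta\in\Sigma(\lambda,\alpha)$: its partial derivatives of order at most $k$ are bounded by $\lambda$, and those of order $k$ are $(\alpha-k)$-H\"older with constant $\lambda$.
\end{asu}
\begin{asu}[Margin]\label{asuT}
$\PX(|g|\le t)\le c_3t^\beta$ for all $t>0$.
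\end{asu}

\begin{defi}
$\mathcal P^*(\alpha,\beta)$ is the class of problems satisfying Assumptions~\ref{asuD}--\ref{asuT}. Its minimax risk is $\mathcal R(n,m)=\inf\sup_{\mathcal P^*(\alpha,\beta)}\E\,\mathcal E(\hat f)$, where the infimum is over all learners.
\end{defi}

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and the parameters of the class, never on $n$ or $m$. Set
\[
\bar m=m+2,\qquad \Lambda=1+\frac{\log n}{\log\bar m},\qquad p=\frac{c_1}{c_2},\qquad\gamma=\frac d{\alpha\beta}.
\]
When $\gamma>1$, define $\kappa\ge0$ by $\gamma^{-\kappa}=1-p$. Let $n_*=n/\log n$ if $\alpha\beta=1$, and $n_*=n$ otherwise. Our rates are expressed through
\begin{align*}
\Df&=\one\{\alpha\beta<d\}\max\Big\{\big(n\,\bar m^{\alpha\beta/d}\Lambda^\kappa\big)^{-\frac\alpha{2\alpha+d}},\ n^{-\frac\alpha{2\alpha+d-\alpha\beta}}\Big\},\\
\Ds&=\one\{\alpha>1\}\max\Big\{\big(n_*\,\bar m^{(\beta-1)_+/d}\big)^{-\frac\alpha{2\alpha+d-1}},\ n_*^{-\frac\alpha{2\alpha+d-(\beta\vee1)}}\Big\}.
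\end{align*}
The first quantity comes from regions on which $g$ is uniformly small. The second comes from hypersurfaces on which $g$ vanishes.

\section{Minimax Results}\label{sec:main}

We begin with the outer procedure, Algorithm~\ref{alg:agg}. It calls a Subroutine that takes a depth, a label budget and an unlabeled sample. The Subroutine returns disjoint sets $S^0,S^1$, consisting of the points it assigns to each class. The \textit{verdict} of a group of runs at $x$ is $y$ if more than half of the runs put $x$ in $S^y$. If this holds for neither $y$, there is no verdict.

\begin{algorithm}[h]
\caption{Aggregation from coarse to fine}\label{alg:agg}
\begin{algorithmic}
\STATE {\bf Input:} depth $L$, budgets $n_0,\dots,n_L$, sample $U$ of size $m$
\FOR{$j=L,L-1,\dots,0$}
\STATE Let $r_j=\lceil4\alpha(1+\beta)\rceil(j+1)$, and take $r_j$ disjoint blocks of $\lfloor m/r_j\rfloor$ points from $U$
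\STATE Run the Subroutine on each block, with depth $L-j$, budget $n_j$ and fresh labels
\STATE Give each point that has no class yet the verdict of these runs, if there is one
\ENDFOR
\STATE {\bf Output:} the resulting classifier $\hat f$, with class $0$ on the remaining points
\end{algorithmic}
\end{algorithm}

A small unlabeled sample cannot locate the whole support with high probability. We therefore ask the Subroutine to succeed only at one point at a time, and only with constant probability.

\begin{defi}[Pointwise correctness]\label{def:correct}
A procedure is {\bf $\varepsilon$-correct} for a problem if, for $\PX$-almost every $x$, the following event has probability at least $7/8$: $x\notin S^{1-f^*(x)}$, and $x\in S^{f^*(x)}$ if $|g(x)|>\varepsilon$.
\end{defi}

\subsection{Main Results}

\begin{prop}[Aggregation]\label{prop:agg}
Let Assumption~\ref{asuT} hold and let $\varepsilon\ge2^{-\alpha L}$. If for each $j$ the runs of round $j$ are $2^{\alpha j}\varepsilon$-correct, then Algorithm~\ref{alg:agg} satisfies $\E\,\mathcal E(\hat f)\lesssim\varepsilon^{1+\beta}$.
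\end{prop}

\subsubsection{Rates for $\alpha\beta\ne d$}

In this subsection we assume
\begin{equation}\label{eq:range}
(\alpha\wedge1)\beta\le d\qquad\text{and}\qquad\alpha\beta\neq d .
\end{equation}
When the first condition fails, the three assumptions keep $|g|$ bounded away from zero on the support, and the problem is degenerate. The bounds below hold for all $m\ge0$, and for all $n$ above a constant that does not depend on $m$.

\begin{thm}[Upper-bound]\label{thm:upper}
Algorithm~\ref{alg:agg}, with Algorithm~\ref{alg:sub} as Subroutine and a suitable depth and budgets, makes at most $n$ requests and satisfies
\[
\sup_{\mathcal P^*(\alpha,\beta)}\E\,\mathcal E(\hat f)\lesssim(\Df\vee\Ds)^{1+\beta}.
\]
\end{thm}

\begin{thm}[Lower-bound, flat regions]\label{thm:flat}
If $c_2\ge2^dc_1$ and $c_3$ is large enough, then $\mathcal R(n,m)\gtrsim\Df^{1+\beta}$.
\end{thm}

\begin{thm}[Lower-bound, hypersurfaces]\label{thm:steep}
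If $c_2=\infty$ and $c_3$ is large enough, then $\mathcal R(n,m)\gtrsim\Ds^{1+\beta}$.
\end{thm}

For $c_2=\infty$ the bounds match throughout \eqref{eq:range}. For $2^dc_1\le c_2<\infty$ they match whenever $\Df\gtrsim\Ds$. This covers all $m$ if $\alpha\le1$ or $\alpha\beta<1$. It also covers $m$ up to a fixed positive power of $n$ whenever $\alpha\beta<d$.

\begin{rem}\label{rem:source}
Theorem~1 of \citet{LCK17} (we use the numbering of the March 2017 preprint) states a rate polynomially faster than the passive one, for an algorithm with $m=0$. Its proof bounds the number of active cells by applying the lower density bound to each of them (their Lemma~3). This step is justified when all cells are occupied, or when the algorithm knows the empty cells and skips them. Theorem~\ref{thm:flat} shows that, for $0<\alpha\beta<d$ and large $c_3$, no algorithm achieves that rate without some such proviso.
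\end{rem}

\begin{rem}
The lower-bounds for the second entries of $\Df$ and $\Ds$ use a fixed marginal, so they hold even when $\PX$ is known. The one for $\Df$ is due to \citet{Min12}. The one for $\Ds$ is due, at $\beta=1$, to \citet{LCK17}. We recover them as special cases of our constructions.
\end{rem}

The exponents can be attained with no knowledge of the class.

\begin{thm}[Adaptive upper-bound]\label{thm:adapt}
There is a learner whose only inputs are $n$ and $U$ with the following property. For every class satisfying \eqref{eq:range} and every $\epsilon>0$, its expected excess risk over the class is at most $C_\epsilon n^\epsilon(\Df\vee\Ds)^{1+\beta}$, where $C_\epsilon$ does not depend on $n$ or $m$.
\end{thm}

\subsubsection{The line $\alpha\beta=d$}

For $\alpha\le1$ and a known support, this is the line on which the dimension drops out of the active rate. With an unknown support it has no universal exponent.

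\begin{thm}\label{thm:crit}
Let $\alpha\beta=d$ and $c_2=\infty$, and write $\rho_\epsilon(n)=n^{-\alpha(1+\beta)/(2\alpha+d-\epsilon)}$. For every $c_3$ there is $\epsilon\in(0,1)$ such that $\mathcal R(n,0)\lesssim\rho_\epsilon(n)$. For every $\epsilon\in(0,1)$ there is $c_3$ such that $\mathcal R(n,0)\gtrsim\rho_\epsilon(n)$.
\end{thm}

\subsection{General Remarks}

{\bf The condition $c_2\ge2^dc_1$.} It says that an occupied cell may have a single occupied child. Some condition of this kind is needed. Indeed, if $p>1-2^{-d}$, an occupied cell has no empty child, so the support is the whole cube and is known to the learner.

\medskip\noindent
{\bf Hiding the support.} The hard mass cannot simply be placed at a random spot in a region where $g\approx0$. Strong density requires mass of order $r^d$ within distance $r$ of that spot, for every $r$. The margin condition then requires $|g|\gtrsim r^{d/\beta}$ on most of that mass. These large values would form a trail that label requests could follow. Our regression functions therefore contain such a trail towards \textit{every} candidate spot. The trails use up volume, and the volume left over determines $\kappa$.

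\section{The Subroutine}\label{sec:sub}

\subsection{Description of the Subroutine}

Fix a depth $L$. To \textit{estimate} a cell $C\in G_l$, request $t_l=\lceil K(1+L-l)2^{2\alpha l}\rceil$ labels at each point of a regular grid of $(k+1)^d$ points in $C$. Let $\hat g_C$ be the tensor-product polynomial that interpolates the empirical means minus $1/2$. Call $C$ \textit{accurate} if
\[
\sup_C|\hat g_C-g|\le b_l,\qquad\text{where } b_l=K_02^{-\alpha l}.
\]
Interpolation reproduces polynomials of degree $k$, and its operator norm depends only on $(d,k)$. By Taylor's theorem there is thus $K_0\ge1$ such that $C$ is accurate whenever all the empirical means are within $2^{-\alpha l}$ of their expectations. By Hoeffding's inequality we may fix $K$ so that
\begin{equation}\label{eq:delta}
\mathbb P(C\text{ is not accurate})\le\delta_l,\qquad\text{where }\delta_l=2^{-6-(d+2\alpha+1)(L-l)}.
\end{equation}
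Let $K_1$ be the constant of Lemma~\ref{lem:thin} below, and put $\mu_l=c_3\big((2K_0+K_1)2^{-\alpha l}\big)^\beta$. Let $l_0=l_0(m)$ be the largest $l\ge1$ with $c_1m2^{-ld}\ge4$, or $0$ if there is none. We use the convention $\infty\cdot0=0$.

\begin{algorithm}[h]
\caption{Subroutine}\label{alg:sub}
\begin{algorithmic}
\STATE {\bf Input:} depth $L$, a label budget, sample $U$ of size $m$
\STATE {\bf Initialization:} $\mathcal A_0=G_0$, $S^0=S^1=\emptyset$
\FOR{$l=0,\dots,L$, stopping early if the budget runs out}
\STATE If $1\le l\le l_0$, remove from $\mathcal A_l$ the cells that contain no point of $U$
\STATE Estimate every $C\in\mathcal A_l$
\STATE Add each $x\in C\setminus(S^0\cup S^1)$ with $|\hat g_C(x)|>b_l$ to $S^y$, where $y=\one\{\hat g_C(x)>0\}$
\STATE Let $F_l$ be the union of the $C\in\mathcal A_l$ with $\sup_C|\hat g_C|\le(K_0+K_1)2^{-\alpha l}$
\STATE If $l\le L/2$, declare \textit{void} every cell $Q$ of level at most $l$ with $\mu_l+c_2|Q\setminus F_l|<c_1|Q|$
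\STATE \textit{Split} each $C\in\mathcal A_l$ that lies in no void cell and has $\inf_C|\hat g_C|\le b_l$
\STATE Let $\mathcal A_{l+1}$ be the set of children of the split cells
\ENDFOR
\STATE {\bf Output:} $S^0,S^1$
\end{algorithmic}
\end{algorithm}

\subsection{Results for the Subroutine}

With $i=l\wedge l_0(m)$, define
\begin{equation}\label{eq:N}
N(l,m)=\one\{\alpha\beta<d\}\,2^{ld-i\alpha\beta}\Big(\frac{i+1}{l+1}\Big)^{\kappa}+\one\{\alpha>1\}\,2^{l(d-1)-i(\beta-1)_+}(l+1)^{\one\{\alpha\beta=1\}}.
\end{equation}
Up to constants, this bounds the number of cells split at level $l$ when the estimates are accurate.

\begin{thm}\label{thm:sub}
Assume \eqref{eq:range}. There is a constant $K_2$ such that Algorithm~\ref{alg:sub}, with budget at least $K_22^{2\alpha L}N(L,m)$, is $2b_L$-correct on $\mathcal P^*(\alpha,\beta)$. Moreover, under Assumption~\ref{asuH} alone and for any budget, $\mathbb P(x\in S^{1-f^*(x)})\le2^{-5}$ for every $x$.
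\end{thm}

\subsection{Remarks on the Subroutine}

{\bf The exponent $\kappa$.} In an occupied cell of side $r$, the support fills a fraction at least $p$ of the volume. On most of that part, $|g|\gtrsim r^{d/\beta}$. Values of this size become visible at resolution $r^\gamma$. At that resolution, either the cell is declared void, or a fraction about $p$ of it is seen not to be flat. The flat volume therefore shrinks by a factor $1-p$ each time the level is multiplied by $\gamma$. Between levels $l_0$ and $L$ it shrinks by about $(l_0/L)^\kappa$.

\section*{Conclusion}

When $\alpha\beta<d$, the polynomial gain of active learning under strong density requires information on the support, and we have measured this requirement in unlabeled points. Three cases are left open: the exact rate on the line $\alpha\beta=d$, density ratios $c_2/c_1<2^d$, and bounded densities in the regime where $\Ds$ dominates. In the last two cases Theorem~\ref{thm:upper} applies, but we do not claim that it is sharp.

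\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sub}}\label{sec:proofsub}

\subsubsection{Main argument}

We draw the labels for the estimates of all cells in advance, so that accuracy is defined for every cell. In Steps 1--5 we ignore the budget.

\medskip\noindent
{\bf Step 1: Correctness at a point.} Let $\Omega$ be the event that all cells of level at most $L/2$ are accurate. By \eqref{eq:delta}, $\mathbb P(\Omega^c)\le\sum_{l\le L/2}2^{ld}\delta_l\le2^{-5}$. On $\Omega$, for $l\le L/2$, we have $|g|\le(2K_0+K_1)2^{-\alpha l}$ on $F_l$, and hence $\PX(F_l)\le\mu_l$. Since $Q\setminus F_l$ is a union of cells, a void cell $Q$ has $\PX(Q)\le\mu_l+c_2|Q\setminus F_l|<c_1|Q|$. So on $\Omega$ no occupied cell is void.

For any $x$, all cells containing $x$ are accurate except with probability $\sum_l\delta_l\le2^{-5}$. When they are, $x$ cannot receive the wrong class. This proves the last claim of the theorem.

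For $\PX$-almost every $x$, all cells containing $x$ are occupied. The one of level $l_0\ge1$ then contains a point of $U$, except with probability $e^{-4}<2^{-5}$. Outside these three failure events, the cells containing $x$ are split for as long as $x$ has no class. If $x$ still has none after level $L$, then $|g(x)|\le2b_L$. It remains to show that the budget runs out on $\Omega$ with probability at most $2^{-5}$.

\medskip\noindent
{\bf Step 2: Flat and steep cells.} Call $C\in G_l$ \textit{critical} if $\inf_C|g|\le2b_l$. Call it \textit{flat} if $\sup_C|g|\le K_12^{-\alpha l}$, and \textit{steep} otherwise.

\begin{lem}\label{lem:thin}
There is $K_1=K_1(d,\alpha,\lambda)$ such that, for $l\ge j$, a steep cell of $G_j$ contains $O(2^{(l-j)(d-1)})$ critical cells of $G_l$. If $\alpha\le1$ it contains none.
\end{lem}

By Assumptions~\ref{asuD} and~\ref{asuT},
\begin{equation}\label{eq:occflat}
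\#\{\text{occupied flat cells of }G_j\}\lesssim2^{j(d-\alpha\beta)}.
\end{equation}
Let $\alpha>1$, and let $M_i$ be the number of occupied critical cells of $G_i$. As $g$ is Lipschitz, $|g|\lesssim2^{-i}$ on these cells, so $M_i\lesssim2^{i(d-\beta)}$. Also, each of them is flat or lies in a largest steep cell. That cell is the unit cube or a child of an occupied flat cell. By \eqref{eq:occflat} and Lemma~\ref{lem:thin}, $M_i\lesssim\sum_{j\le i}2^{j(d-\alpha\beta)}2^{(i-j)(d-1)}$. Using the first bound if $\beta\ge1$ and the second if $\beta<1$, we get
\begin{equation}\label{eq:M}
M_i\lesssim2^{i(d-(\beta\vee1))}(i+1)^{\one\{\alpha\beta=1\}}+2^{i(d-\alpha\beta)}.
\end{equation}

Let $\mathcal B_l$ be the set of split cells of level $l$ that are accurate and have only accurate ancestors. These cells are critical, and almost surely occupied if $l\le l_0$. Fix $l\le L$ and put $i=l\wedge l_0$. For $i\le j\le l$, let $W_j$ be the union of the cells of $\mathcal B_j$ that lie in no steep cell of a level in $[i,j]$. Let $V_j=|W_j|$. The sets $W_j$ decrease, $W_j\subset F_j$, and $V_i\lesssim2^{-i\alpha\beta}$ by \eqref{eq:occflat}.

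Sort the cells of $\mathcal B_l$ outside $W_l$ by the first level in $[i,l]$ at which they lie in a steep cell. Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:count}
\#\mathcal B_l\lesssim V_l2^{ld}+\one\{\alpha>1\}\Big(M_i2^{(l-i)(d-1)}+2^{ld}\sum_{j=i+1}^lV_{j-1}2^{j-l}\Big).
\end{equation}

\medskip\noindent
{\bf Step 3: The flat volume.} Let $\alpha\beta<d$. We claim that
\begin{equation}\label{eq:V}
V_j\lesssim2^{-i\alpha\beta}\Big(\frac{i+1}{j+1}\Big)^\kappa\qquad(i\le j\le l).
\end{equation}
For $p=0$ this is immediate, so let $p>0$. Define $j_0=i$ and $j_{q+1}=\lceil\gamma j_q\rceil+A(q+1)$. Since $\alpha\beta\gamma=d$, we can choose the integer constant $A$ so that $\mu_{j_{q+1}}\le2^{-q-1}c_12^{-j_qd}$ for all $q$. Since $\gamma>1$, we have $j_q\lesssim\gamma^q(i+1)$.

Suppose $j_{q+1}\le l/2$, and let $Q\subset W_{j_q}$ be a cell of level $j_q$ that meets $W_{j_{q+1}}$. Then $Q$ was not declared void at level $j_{q+1}$, so
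\[
|Q\setminus W_{j_{q+1}}|\ge|Q\setminus F_{j_{q+1}}|\ge(1-2^{-q-1})p|Q|.
\]
Hence $V_{j_{q+1}}\le(1-p+p2^{-q-1})V_{j_q}$. It follows that $V_{j_q}\lesssim(1-p)^qV_i=\gamma^{-\kappa q}V_i$ whenever $j_q\le l/2$. If $j<2i$, \eqref{eq:V} follows from $V_j\le V_i$. Otherwise take the largest $q$ with $j_q\le j/2$. Then $\gamma^q\gtrsim(j+1)/(i+1)$, and \eqref{eq:V} follows from $V_j\le V_{j_q}$.

\medskip\noindent
{\bf Step 4: The number of split cells.} We show that $\#\mathcal B_l\lesssim N(l,m)$. In \eqref{eq:count}, the first term of \eqref{eq:M} contributes at most the second term of \eqref{eq:N}.

If $\alpha\beta<d$, then by \eqref{eq:V} everything else in \eqref{eq:count} is at most a constant times
\[
2^{ld-i\alpha\beta}\sum_{j=i}^l\Big(\frac{i+1}{j+1}\Big)^\kappa2^{j-l}.
\]
This is of the order of the first term of \eqref{eq:N}, because $(l+1)/(j+1)\le1+l-j$.

If $\alpha\beta>d$, then $\alpha>1$ by \eqref{eq:range}, and the first term of \eqref{eq:M} dominates the second. There is a constant $j_*$ with $\mu_j<c_12^{-jd}$ for all $j\ge j_*$. We may assume $L\ge2j_*$, since otherwise all counts are bounded. At levels $j\ge j_*$ no occupied cell is flat, and at level $j_*$ every cell in $F_{j_*}$ is void. Thus $V_j=0$ for $j\ge j_*$. The terms of \eqref{eq:count} involving $V$ therefore vanish unless $i<j_*$. In that case they total $O(2^{l(d-1)})=O(N(l,m))$.

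\medskip\noindent
{\bf Step 5: The number of labels.} From \eqref{eq:range} and \eqref{eq:N},
\begin{equation}\label{eq:mono}
1\lesssim N(l,m)\lesssim N(L,m)\qquad(l\le L).
\end{equation}
Let $\mathcal V_l$ be the set of estimated cells of level $l$ whose strict ancestors are all accurate. For $l\ge1$ their parents are in $\mathcal B_{l-1}$, so $\#\mathcal V_l\lesssim N(L,m)$. Every other estimated cell descends from an inaccurate cell of some $\mathcal V_l$. The descendants of such a cell cost at most
\[
(k+1)^d\sum_{l'=l+1}^L2^{(l'-l)d}t_{l'}\lesssim2^{(d+2\alpha)(L-l)}2^{2\alpha l}\lesssim t_l/\delta_l
\]
labels. The accuracy of a cell of level $l$ is independent of $\mathcal V_l$. So the expected number of requests is at most a constant times $N(L,m)\sum_lt_l\lesssim2^{2\alpha L}N(L,m)$.

\medskip\noindent
{\bf Step 6: Conclusion.} For $K_2$ large, Markov's inequality shows that the budget runs out with probability at most $2^{-5}$. With Step 1, the total failure probability at $x$ is at most $4\cdot2^{-5}=1/8$. \qed

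\subsubsection{Proof of Lemma~\ref{lem:thin}}

Let $Q\in G_j$ be steep, and replace $g$ by $2^{\alpha j}g(z_Q+2^{-j}\,\cdot)$. Now $Q$ is the unit cube, $\sup_Q|g|>K_1$, and the H\"older constant of the derivatives of order $k$ is unchanged. Critical cells have side $u=2^{j-l}$ and satisfy $\inf|g|\le2K_0u^\alpha$. Write $\|D^ig(x)\|=\sup_{|v|_2=1}|\partial_v^ig(x)|$ and $a_i=\|D^ig(0)\|$.

\medskip\noindent
{\bf A dominant derivative.} Let $q\in\{0,\dots,k\}$ maximize $M^qa_q$, where $M$ is a large constant. Then $a_i\le a_q/M$ for $i>q$. By Taylor's theorem,
\[
K_1\lesssim M^ka_q+\lambda\qquad\text{and}\qquad\sup_{x\in Q}\|D^qg(x)-D^qg(0)\|\lesssim a_q/M+\lambda,
\]
with constants depending only on $(d,k)$. Choosing $M$ and then $K_1$ large, we get $a_q\ge4K_0$ and $\|D^qg(x)-D^qg(0)\|\le a_q/4$ on $Q$. If $q=0$, then $|g|\ge3K_0$ on $Q$ and there is no critical cell. This is the only case when $\alpha\le1$. Assume now that $q\ge1$.

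\medskip\noindent
{\bf Reduction to lines.} The form $v\mapsto\partial_v^qg(0)$ is $O(a_q)$-Lipschitz on the sphere. Its modulus is therefore at least $a_q/2$ on a cap of fixed radius. For $v$ in that cap,
\begin{equation}\label{eq:dom}
a_q/4\le|\partial_v^qg|\le2a_q\quad\text{on }Q.
\end{equation}
A homogeneous polynomial that vanishes on a cap is zero. So the cap contains a finite set $\Theta$, which we can take to be a rotation of a fixed set, such that $\|D^ig(x)\|\lesssim\max_{v\in\Theta}|\partial_v^ig(x)|$ for all $i\le k$.

Let $x$ lie in a critical cell. Expand $g$ at $x$ with a remainder of order $q$, and use \eqref{eq:dom} and $2K_0u^\alpha\le a_qu^q$. For some $v\in\Theta$ and a constant $R_1\ge1$, this gives
\begin{equation}\label{eq:star}
|g(x)|\le R_1\max_{1\le i\le q}u^i|\partial_v^ig(x)|.
\end{equation}
We show that on each line of direction $v$, the points of $Q$ satisfying \eqref{eq:star} have length $O(u)$. By Fubini's theorem the critical cells then have total volume $O(u)$, which proves the lemma.

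\medskip\noindent
{\bf One line.} Let $\phi$ be the restriction of $g$ to the segment $I$ in which the line meets $Q$. Put $R_{i+1}=200R_i$, $w_0=1$ and $w_i=u^iR_1\cdots R_i$. At a point $s\in I$ satisfying \eqref{eq:star}, the maximum of $w_i|\phi^{(i)}(s)|$ over $0\le i\le q$ is positive and is attained at some $i\ge1$. For this $i$,
\[
|\phi^{(i-1)}(s)|\le R_iu|\phi^{(i)}(s)|,\qquad|\phi^{(i+r)}(s)|\le(200R_iu)^{-r}|\phi^{(i)}(s)|\quad(1\le r\le q-i).
\]
We claim that $|\phi^{(i)}(s')|\ge|\phi^{(i)}(s)|/8$ for all $s'\in I$ with $|s'-s|\le8R_iu$. For $i=q$ this follows from \eqref{eq:dom}. For $i<q$, Taylor's theorem and \eqref{eq:dom} give
\[
|\phi^{(i)}(s')-\phi^{(i)}(s)|\le8\sum_{r\ge1}25^{-r}|\phi^{(i)}(s)|=|\phi^{(i)}(s)|/3 .
\]
By the claim, $s$ is within $8R_iu$ of a zero of $\phi^{(i-1)}$ or of an endpoint of $I$. By \eqref{eq:dom} and Rolle's theorem, each of $\phi,\dots,\phi^{(q-1)}$ has at most $q$ zeros in $I$. The length in question is thus $O(u)$. \qed

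\subsection{Proofs of Proposition~\ref{prop:agg} and Theorems~\ref{thm:upper} and~\ref{thm:adapt}}

\subsubsection{Proof of Proposition~\ref{prop:agg}}

Say that round $j$ fails at $x$ if the event of Definition~\ref{def:correct} holds for at most half of its runs. These runs are independent, so by Hoeffding's inequality this has probability at most $e^{-r_j/4}\le e^{-\alpha(1+\beta)(j+1)}$. A round that does not fail gives no wrong verdict at $x$. It gives the right verdict if $|g(x)|>2^{\alpha j}\varepsilon$. Such a point can therefore be misclassified only if some round $j'\ge j$ fails at $x$. Split the space according to the size of $|g|$, and recall that $|g|\le2^{\alpha L}\varepsilon$. Then
\[
\E\,\mathcal E(\hat f)\le2c_3\varepsilon^{1+\beta}+\sum_{j=0}^{L-1}2c_3\big(2^{\alpha(j+1)}\varepsilon\big)^{1+\beta}\sum_{j'\ge j}e^{-\alpha(1+\beta)(j'+1)}\lesssim\varepsilon^{1+\beta}.
\]
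\qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Take $n_j=\lceil K_22^{2\alpha(L-j)}N(L-j,\lfloor m/r_j\rfloor)\rceil$ and write $h=2^{-L}$. Theorem~\ref{thm:sub} and Proposition~\ref{prop:agg} give $\E\,\mathcal E(\hat f)\lesssim h^{\alpha(1+\beta)}$. Replacing $m$ by $\lfloor m/r\rfloor$ lowers $l_0$ by $O(\log2r)$, which multiplies $N$ by at most $(2r)^{O(1)}$. With \eqref{eq:mono}, the total budget is
\[
\sum_jr_jn_j\lesssim h^{-2\alpha}N(L,m).
\]
If $L\asymp\log n$, then considering the cases $l_0<L$ and $l_0\ge L$ gives
\begin{align*}
N(L,m)\lesssim{}&\one\{\alpha\beta<d\}\big(h^{-d}\bar m^{-\alpha\beta/d}\Lambda^{-\kappa}+h^{\alpha\beta-d}\big)\\
&+\one\{\alpha>1\}\frac n{n_*}\big(h^{1-d}\bar m^{-(\beta-1)_+/d}+h^{(\beta\vee1)-d}\big).
\end{align*}
After multiplication by $h^{-2\alpha}$, each of the four terms is a negative power of $h$. It equals $n$ when $h^\alpha$ is the corresponding entry of $\Df$ or $\Ds$. So it suffices to take the smallest dyadic $h$ with $h^\alpha\ge C(\Df\vee\Ds)$, for a large constant $C$. This choice has $L\asymp\log n$, since $\Df\vee\Ds$ lies between two fixed negative powers of $n$. \qed

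\subsubsection{Proof of Theorem~\ref{thm:adapt}}

For $q\ge2$, let $\Pi_q$ be the set of guesses $(\alpha',\beta')\in\{i2^{-q}:1\le i\le4^q\}^2$ that satisfy \eqref{eq:range}. Each guess comes with the constants $\lambda'=c_3'=1/c_1'=q$ and $c_2'=\infty$. Let $q=q(n)\to\infty$ so slowly that, for large $n$, $\#\Pi_q$ and the constants $K_0,K_2$ of all guesses are at most $\log n$. Put $r=\lceil\log^2n\rceil$.

For each guess, run Algorithm~\ref{alg:sub} on $r$ disjoint blocks of $\lfloor m/r\rfloor$ points. Use the budget $\lfloor n/(r\,\#\Pi_q)\rfloor$ and the largest depth that Theorem~\ref{thm:sub} allows, and skip the guess if there is none. Merge the verdicts in order of increasing $\alpha'$, never overwriting a class.

For large $n$ we have $\Sigma(\lambda,\alpha)\subset\Sigma(q,\alpha')$ for all $\alpha'\le\alpha$. By the last claim of Theorem~\ref{thm:sub}, each such guess gives a wrong verdict at a given $x$ with probability at most $e^{-r/4}$.

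Now fix dyadic rationals $\alpha'<\alpha$ and $\beta'<\beta$ close to the true values. For large $n$ this guess is in $\Pi_q$, and its class contains $\mathcal P^*(\alpha,\beta)$. Its runs are therefore $\varepsilon$-correct, where $\varepsilon$ is at most a power of $\log n$ times the value of $\Df\vee\Ds$ at $(\alpha',\beta')$. Hence
\[
\E\,\mathcal E(\hat f)\lesssim\varepsilon^{1+\beta}+e^{-r/4}\log n .
\]
The last term is smaller than any power of $n$. The exponents in $\Df$ and $\Ds$ are left-continuous in $(\alpha,\beta)$ on \eqref{eq:range}, and the rates no longer depend on $m$ once it exceeds a fixed power of $n$. So the loss is at most $n^\epsilon$ when $(\alpha',\beta')$ is close enough to $(\alpha,\beta)$. \qed

\subsection{A lower-bound with a hidden marginal}

\begin{lem}\label{lem:assouad}
For $\sigma\in\{-1,1\}^N$ let $g_\sigma=\bar g+a\sum_i\sigma_i\psi_i$, where the functions $\psi_i:\mathbb R^d\to[0,1]$ have disjoint supports and $|g_\sigma|\le1/4$. Let $\nu_i$ be probability measures with $g_\sigma=a\sigma_i$ $\nu_i$-almost everywhere. Let $\PX=P_0+\tau_1+\dots+\tau_J$, where $P_0$ is fixed and the $\tau_j$ are independent random measures with the same deterministic mass $\tau$. Suppose that:
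\begin{enumerate}
\item $\E\tau_j\ge w\sum_{i\in I_j}\nu_i$ for each $j$, where $I_1,\dots,I_J$ partition $\{1,\dots,N\}$;
\item $m\tau\le1/4$, or the $\tau_j$ are deterministic;
\item $176\,na^2\le N$, and all the pairs $(1/2+g_\sigma,\PX)$ belong to $\mathcal P^*(\alpha,\beta)$.
\end{enumerate}
Then $\mathcal R(n,m)\ge aNw/4$.
\end{lem}

\begin{proof}
Draw $\sigma$ uniformly and independently of $\PX$, and put $e_i=\nu_i(\hat f\neq f^*)\in[0,1]$. Then $U$ is independent of $\sigma$. Let $Q_\sigma$ be the law given $\sigma$ of everything the learner sees, and let $n_i$ be the number of requests where $\psi_i>0$. Flipping $\sigma_i$ changes $\eta$ by at most $2a$, only where $\psi_i>0$, and $\eta\in[1/4,3/4]$. By the chain rule, the Kullback--Leibler divergence from $Q_\sigma$ to the flipped law is at most $\frac{64}3a^2\E_\sigma n_i$. The inequalities of Pinsker and Jensen give
\[
\frac1N\sum_i\E e_i\ge\frac12\Big(1-\sqrt{11a^2n/N}\Big)\ge\frac38.
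\]
If the $\tau_j$ are deterministic, then $\E\,\mathcal E(\hat f)\ge2aw\sum_i\E e_i$ and we are done.

Otherwise, generate each point of $U$ by first choosing one of $P_0,\tau_1,\dots,\tau_J$, with probability equal to its mass. These choices are independent of the $\tau_j$. Let $H_j$ be the event that $\tau_j$ is never chosen, so that $\mathbb P(H_j^c)\le1/4$. Given $H_j$, the measure $\tau_j$ has its prior law and is independent of $(\sigma,\hat f)$. Therefore
\[
\E\,\mathcal E(\hat f)\ge2aw\sum_j\sum_{i\in I_j}\E[e_i\one_{H_j}]\ge2awN\Big(\frac38-\frac14\Big).\qedhere
\]
\end{proof}

In the next two subsections $h=2^{-L}$, and implicit constants do not depend on $c_3$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1/2]^d$ and is supported in $(-1/4,3/4)^d$. For $C\in G_L$ put $\psi_C=\psi((\cdot-z_C)/h)$. These functions have disjoint supports, and any sum $h^\alpha\sum\pm\psi_C$ has $\alpha$-H\"older norm $O(1)$. We write $c$ for a constant small enough to ensure Assumption~\ref{asuH} and $|g_\sigma|\le1/4$.

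\subsection{Proof of Theorem~\ref{thm:flat}}

We may assume $\alpha\beta<d$. Thus $\gamma>1$ and $p\le2^{-d}$.

\medskip\noindent
{\bf Step 1: Scaffolds.} Call a nonnegative function on a cell \textit{admissible} if its integral is positive and its average on every subcell lies in $\{0\}\cup[c_1,c_2]$. If a cell is cut into subcells of one level, and a function is admissible on each of them, then it is admissible on the whole cell. We refer to this as \textit{gluing}.

There is a constant $D$ such that, for every $j\ge0$, there is an admissible $u_j$ on the unit cube which is constant on the cells of $G_{j+D}$ and satisfies
\[
\textstyle\int u_j\lesssim1,\qquad|\{u_j>0\}|\le p+2^{-j-2}.
\]
If $p=0$, take $u_j=2^{(j+2)d}\one_C$ for a cell $C\in G_{j+2}$. If $p>0$, choose $i\ge1$ with $2^{-d(i+1)}<p\le2^{-di}$, and a cell $C^*\in G_i$. Let $H$ be the union of the corner children of the cells of $G_{i+j+2}$ inside $C^*$, so that $|H|<p$. Add these cells to $H$ one at a time until $|H|\ge p$, and put $u_j=c_2\one_H$. The set $H$ fills a fraction at least $|H|\ge p$ of any cell containing $C^*$. It fills a fraction at least $2^{-d}\ge p$ of any subcell of $C^*$ that it meets. So $u_j$ is admissible.

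\medskip\noindent
{\bf Step 2: Levels.} Let $D_1=D+\lceil\log_2(16d)\rceil$. In this proof $l_0$ is a free integer parameter, larger than a suitable constant, and $L\ge l_0+D_1$. We choose $q\ge0$, levels $l_0<\dots<l_q<l_{q+1}=L$, and an integer $J$. With $w_j=2^{-l_j-2j-D_1}$ and $a_j=2^{-j}w_j^\alpha$, they will satisfy:
\begin{enumerate}
\item[(a)] $2^{-l_{j+1}}\le w_j$ for $0\le j\le q$;
\item[(b)] $2^{-l_jd}\lesssim a_{j+1}^\beta$ for $0\le j<q$;
\item[(c)] $J2^{-l_qd}\asymp h^{\alpha\beta}$, $J$ divides $2^{d(l_0-\lceil l_0/\gamma\rceil)}$, and $J=1$ if $q\ge1$;
\item[(d)] $\gamma^ql_0\le L$.
\end{enumerate}
Let $B$ be a large constant. If $L/\gamma<l_0+B$, take $q=0$ and $J=2^{d(l_0-\lceil L/\gamma\rceil)_+}$. The four conditions are then immediate.

Otherwise take $J=1$. Choose $q\ge1$ and a real $y\in[l_0,\gamma l_0+B]$ with $\gamma^{q-1}y+Bq=L/\gamma$. This is possible because the range of the left side for $q$ reaches the start of its range for $q+1$. Put $l_j=\lfloor\gamma^{j-1}y+Bj\rfloor$ for $1\le j\le q$. Conditions (c) and (d) are clear. For $B$ large, (a) follows from
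\[
l_1-l_0\ge B-1,\qquad l_{j+1}-l_j\ge(\gamma-1)\gamma^{j-1}+B-1\quad(1\le j<q),\qquad L-l_q\ge(\gamma-1)Bq.
\]
Condition (b) reads $\gamma l_j-l_{j+1}\ge(2+1/\alpha)j-O(1)$. It holds for $B$ large, because $\gamma l_j-l_{j+1}\ge(\gamma-1)Bj-2B-\gamma$ for $0\le j<q$.

\medskip\noindent
{\bf Step 3: Nested holes.} Let $s=2^{-\lceil l_0/\gamma\rceil}$ and $E_{-1}=[0,s)^d$. Note that $s^d\asymp2^{-l_0\alpha\beta}\asymp a_0^\beta$. For $j=0,\dots,q$, the \textit{$j$-tiles} are the cells of $G_{l_j}$ inside $E_{j-1}$. The \textit{scaffold} of a $j$-tile $T$ is the function $u_j(2^{l_j}(\cdot-z_T))$ on $T$. Let $E_j$ be the part of $E_{j-1}$ on which these scaffolds vanish. It is a union of cells of level $l_j+j+D$, and this level is at most $l_{j+1}$ by (a). By (d),
\begin{equation}\label{eq:Eq}
|E_q|\ge s^d\prod_{j=0}^q(1-p-2^{-j-2})\gtrsim s^d(1-p)^q\gtrsim2^{-l_0\alpha\beta}(l_0/L)^\kappa.
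\end{equation}

Call a cell of $G_L$ inside $E_q$ \textit{free} if, for every $j\le q$, it is at sup-distance at least $2w_j$ from the boundary of its ancestor of level $l_j+j+D$. By (a), all cells of side $w_j$ inside $E_j$ contain the same volume of $E_q$. So the $j$-th requirement excludes a fraction at most $4dw_j2^{l_j+j+D}\le2^{-j-2}$ of $E_q$. The number $N$ of free cells is thus at least $|E_q|h^{-d}/2$.

\medskip\noindent
{\bf Step 4: Regression functions.} Mollify, at scale $w_j/4$, the indicator of the $w_j/2$-neighborhood of $\mathbb R^d\setminus E_j$. This gives $\chi_j:\mathbb R^d\to[0,1]$ that equals $1$ outside $E_j$, and $0$ at sup-distance at least $w_j$ from $\mathbb R^d\setminus E_j$. Moreover $w_j^\alpha\chi_j$ has $\alpha$-H\"older norm $O(1)$. Since $d/\beta>\alpha$, there is a bounded $\alpha$-H\"older function $\varphi\ge0$ on $\mathbb R$ with $\varphi(t)=t_+^{d/\beta}$ for $t\le1$. Define
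\[
g_0(x)=\sum_{j=0}^qa_j\chi_j(x)+\sum_{i=1}^d\varphi(x^{(i)}-s),\qquad g_\sigma=c\Big(g_0+h^\alpha\sum_{C\in G_L,\,C\subset E_q}\sigma_C\psi_C\Big).
\]
Here $\sigma_C\in\{-1,1\}$ is arbitrary for free cells, and $\sigma_C=1$ for the others. The factor $2^{-j}$ in $a_j$ keeps the H\"older norm bounded. For a free cell $C$, $g_0$ vanishes on the support of $\psi_C$. Consequently:
\begin{itemize}
\item $g_\sigma\ge cg_0\ge ca_j$ outside $E_j$;
\item $|g_\sigma|\ge ch^\alpha$ on the corner child of every cell of $G_L$ inside $E_q$;
\item $g_\sigma=ch^\alpha\sigma_C$ on the corner child of a free cell $C$.
\end{itemize}

\medskip\noindent
{\bf Step 5: Marginals.} By (c), the $0$-tiles can be divided into $J$ groups of equal size. In each group, independently, pick a $q$-tile $T_q$ uniformly at random. Let $T_0\supset\dots\supset T_q$ be the tiles that contain it. The density of the random measure of the group is the sum of
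\begin{itemize}
\item the scaffolds of all $(j+1)$-tiles inside $T_j$, for $0\le j<q$;
\item the \textit{hard part}, equal to $2^dc_1$ on the corner child of each cell of $G_L$ inside $T_q\cap E_q$.
\end{itemize}
Its mass $\tau$ is deterministic, and $\tau\lesssim\sum_j2^{-l_jd}\lesssim2^{-l_0d}$.

The density of $P_0$ consists of the scaffolds of all $0$-tiles, together with the constant outside $E_{-1}$ that makes $\PX$ a probability measure. Since $\PX(E_{-1})\lesssim s^d$, this constant lies in $[c_1,c_2\wedge2]$ when $l_0$ is large enough.

The density of $\PX$ is admissible on each cell of $G_L$ inside $T_q$, because $2^dc_1\le c_2$. By gluing, it is admissible on $T_q$. Suppose it is admissible on $T_{j+1}$. On every other cell of $G_{l_{j+1}}$ inside $T_j$, it is a scaffold or a constant in $[c_1,c_2]$. So it is admissible on $T_j$. Gluing once more at level $l_0$ proves Assumption~\ref{asuD}.

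\medskip\noindent
{\bf Step 6: Margin.} We bound the mass of $\{|g_\sigma|\le t\}$ in three parts.
\begin{itemize}
\item Under $P_0$ it is zero for $t<ca_0$. Otherwise it is $O(s^d+(s+t^{\beta/d})^d)=O(t^\beta)$.
\item The scaffolds of the $(j+1)$-tiles inside $T_j$ have mass $O(2^{-l_jd})$, and they contribute only if $ca_{j+1}\le t$. By (b), $2^{-l_jd}\lesssim t^\beta$ in that case. The $l_j$ are distinct integers, and $J=1$ when these scaffolds are present. So the total is $O(t^\beta)$.
\item The hard parts have total mass $\asymp J2^{-l_qd}\asymp h^{\alpha\beta}$, and they contribute only if $ch^\alpha\le t$.
\end{itemize}
So Assumption~\ref{asuT} holds for $c_3$ large enough.

\medskip\noindent
{\bf Step 7: Conclusion.} Apply Lemma~\ref{lem:assouad} to the free cells, with $a=ch^\alpha$ and with $\nu_C$ uniform on the corner child of $C$. The expected hard mass is spread evenly over the cells of $G_L$ inside $E_q$, so $Nw\asymp h^{\alpha\beta}$. By \eqref{eq:Eq}, there is a constant $c'>0$ such that $\mathcal R(n,m)\gtrsim h^{\alpha(1+\beta)}$, provided that condition 2 of the lemma holds and
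\begin{equation}\label{eq:cond}
n\le c'h^{-2\alpha-d}\,2^{-l_0\alpha\beta}(l_0/L)^\kappa.
\end{equation}

Write $\Delta_1,\Delta_2$ for the two entries of $\Df$. For $\Delta_2$, take $l_0=L-D_1$ and $q=0$, and let each $0$-tile form its own group. Conditions (a)--(d) still hold, and the marginal is deterministic. Then \eqref{eq:cond} holds when $h^\alpha$ is a small multiple of $\Delta_2$.

For $\Delta_1$, we may assume $\Delta_1\ge\Delta_2$, that is, $n\ge\Delta_1^{-(2\alpha+d-\alpha\beta)/\alpha}$. Since $n\le\Delta_1^{-(2\alpha+d)/\alpha}\bar m^{-\alpha\beta/d}$, this gives $\Delta_1^{1/\alpha}\le\bar m^{-1/d}$. Choose $l_0$ with $2^{l_0d}$ a large multiple of $\bar m$, so that $m\tau\le1/4$. Choose $h^\alpha$ to be a small multiple of $\Delta_1$. Then $L\ge l_0+D_1$. Also $L\lesssim\log n$, so $l_0/L\gtrsim1/\Lambda$, and \eqref{eq:cond} holds. \qed

\subsection{Proof of Theorem~\ref{thm:steep}}

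We may assume $\alpha>1$. Then $\beta'=\beta\vee1$ is at most $d$.

\medskip\noindent
\textit{Case a): $\alpha\beta\ne1$.} Let $l_*$ be a large constant and let $l_*\le l_0\le L$. Let $\mathcal K_{l_*}$ consist of the cell of $G_{l_*}$ at the origin. For $l_*<l\le l_0$, choose a set $\mathcal K_l$ of $2^{\lfloor(l-l_*)(d-\beta')\rfloor}$ cells of $G_l$ that touch the face $\{x^{(1)}=0\}$ and have parents in $\mathcal K_{l-1}$. This is possible since $d-\beta'\le d-1$. Put $J=\#\mathcal K_{l_0}$.

Let $\mathcal C$ be the set of cells of $G_L$ that touch this face and lie in a cell of $\mathcal K_{l_0}$. Then $N=\#\mathcal C\asymp h^{1-d}2^{-l_0(\beta-1)_+}$. Let $b\in(h^\alpha/4,h^\alpha/2]$ be three times a power of two. Let $\xi$ be smooth and compactly supported, with $\xi(t)=t$ on $[0,1]$. Define
\[
g_\sigma(x)=c\Big(\xi(x^{(1)})+b\sum_{C\in\mathcal C}\sigma_C\psi_C(x)\Big).
\]

In each $Q\in\mathcal K_{l_0}$, independently, pick $C\in\mathcal C$ uniformly. The measure $\tau_Q$ puts mass $h^{\alpha\beta}/J$ at $z_C$. For every $l>l_0$, it also puts mass $2^{-ld}$ at the center of the cell of $G_l$ that contains $z_C$. The measure $P_0$ puts mass $2^{-ld}$ at the center of each cell of $\mathcal K_l$, for $l_*<l\le l_0$. It puts the remaining mass at the center of the cell of $\mathcal K_{l_*}$. This remainder is at least $1-2^{-l_*d}-h^{\alpha\beta}\ge c_1$.

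Every occupied cell of level $l$ contains the heavy atom, or the central atom of a cell of level at most $l$. This gives Assumption~\ref{asuD}.

The central atoms of level $l$ have total mass $O(2^{-l\beta'})$ and first coordinate $x^{(1)}=2^{-l-1}$. If $l<L$, then $x^{(1)}\ge2b$. If $l\ge L$, then $g_\sigma=c(x^{(1)}\pm b)$ at these atoms, and $|x^{(1)}\pm b|\ge x^{(1)}/4$ by the choice of $b$. In both cases $|g_\sigma|\gtrsim2^{-l}$. The atoms $z_C$ have total mass $h^{\alpha\beta}$, and $g_\sigma(z_C)=cb\sigma_C$. This gives Assumption~\ref{asuT}.

Apply Lemma~\ref{lem:assouad} with $a=cb$, with $\nu_C$ the point mass at $z_C$, and with $Nw=h^{\alpha\beta}$. For $l_0=L$ the marginal is deterministic and $N\asymp h^{\beta'-d}$. This gives the second entry of $\Ds$, which equals the first when $\beta\le1$.

Let $\beta>1$, and suppose that the first entry, $\Delta_3$, is the larger one. As in Step 7 above, $\Delta_3^{1/\alpha}\le\bar m^{-1/d}$. Moreover $\tau\lesssim2^{-l_0d}+h^{\alpha\beta}2^{-l_0(d-\beta)}\lesssim2^{-l_0d}$. Take $2^{l_0d}$ a large multiple of $\bar m$, and $h^\alpha$ a small multiple of $\Delta_3$. Then $l_0\le L$ and the lemma applies.

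\medskip\noindent
\textit{Case b): $\alpha\beta=1$.} Let $\xi(t)=t^\alpha\sin(\pi\log_2t)$ on $(0,1]$ and $\xi(t)=0$ for $t\le0$. Extend $\xi$ to a bounded $\alpha$-H\"older function on $\mathbb R$. Let $\mathcal C$ be the set of $C\in G_L$ with $z_C^{(1)}=2^{-l}$ for some $1\le l\le L/2$, so that $N\asymp Lh^{1-d}$. Define $g_\sigma$ as above with $b=h^\alpha$. Let $\PX$ be $1-h$ times Lebesgue measure, plus mass $h/N$ at each $z_C$. Assumption~\ref{asuD} holds for small $h$.

Near $2^{-l}$ the slope of $\xi$ is of order $2^{-l(\alpha-1)}$. For $l\le L/2$ this dominates the slope $O(h^{\alpha-1})$ of the bumps. Hence
\[
|\{x\in[0,1]^d:|g_\sigma(x)|\le t\}|\lesssim\sum_{l\ge0}\min\{2^{-l},t2^{l(\alpha-1)}\}\lesssim t^{1/\alpha}=t^\beta .
\]
The atoms have total mass $h=h^{\alpha\beta}$ and $|g_\sigma(z_C)|=ch^\alpha$, so Assumption~\ref{asuT} holds. Lemma~\ref{lem:assouad} applies, with a deterministic marginal, when $h$ is a small multiple of $(n/\log n)^{-1/(2\alpha+d-1)}$. \qed

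\subsection{Proof of Theorem~\ref{thm:crit}}

{\bf Upper-bound.} We follow Section~\ref{sec:proofsub} with $i=l_0=0$. Since $\alpha\beta=d$, there is a constant $D$ with $\mu_{j+D}<c_12^{-jd}$ for all $j$. If $j+D\le L/2$, a cell of level $j$ that is contained in $F_{j+D}$ is void. Hence $V_{j+D}\le(1-2^{-dD})V_j$. It follows that $V_j\lesssim2^{-\epsilon j}$ for all $j\le L$, with some $\epsilon\in(0,1)$. Since $M_0\le1$, \eqref{eq:count} gives $\#\mathcal B_l\lesssim2^{l(d-\epsilon)}$. So Theorem~\ref{thm:sub} holds with $N(L,0)=2^{L(d-\epsilon)}$. Algorithm~\ref{alg:agg} then has risk $O(2^{-L\alpha(1+\beta)})$ and uses $O(2^{L(2\alpha+d-\epsilon)})$ labels.

\medskip\noindent
{\bf Lower-bound.} Fix a large integer $D$, and let $L=qD$ and $h=2^{-L}$. Put $\mathcal T_0=G_0$. In each $T\in\mathcal T_j$, reserve one subcell $T^*$ of level $(j+1)D$. The other subcells of that level form $\mathcal T_{j+1}$. Then $N=\#\mathcal T_q=(2^{dD}-1)^q$, which is at least $h^{\epsilon-d}$ for $D$ large.

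Let $\phi_C$ be a fixed smooth bump with values in $[0,1]$, rescaled so that it is supported in the interior of $C$ and equals $1$ at its center. Put
\[
g_\sigma=c\sum_{j<q}\sum_{T\in\mathcal T_j}2^{-\alpha(j+1)D}\phi_{T^*}+ch^\alpha\sum_{C\in\mathcal T_q}\sigma_C\phi_C .
\]
The bumps lie in disjoint cells, so the H\"older norm is bounded.

Pick $T_q\in\mathcal T_q$ uniformly, and let $T_j\in\mathcal T_j$ be its ancestors. The marginal has $q$ atoms. The $j$-th atom lies at the center of $T_j^*$ if $j<q$, and at the center of $T_q$ if $j=q$. It has mass $2^{-(j-1)Dd}$ for $j\ge2$. The first atom takes the remaining mass, which is at least $c_1$ for $D$ large.

An occupied cell of level $l$ contains an atom whose index satisfies $(j-1)D\le l$. Indeed, if it contains an atom of larger index, then it contains $T_{\lfloor l/D\rfloor+1}$. This gives Assumption~\ref{asuD}. At the $j$-th atom, $|g_\sigma|^\beta\ge c^\beta2^{-(j+1)Dd}$. This gives Assumption~\ref{asuT} with a constant $c_3$ that depends on $D$.

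Apply Lemma~\ref{lem:assouad} with $m=0$, $J=1$, $a=ch^\alpha$ and $Nw\ge h^d=h^{\alpha\beta}$. Taking $h$ to be a small multiple of $n^{-1/(2\alpha+d-\epsilon)}$ gives $\mathcal R(n,0)\gtrsim\rho_\epsilon(n)$. \qed

\end{document}
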